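# Noise Selection for Gaussian Broadcast Channels with Feedback, and the Many-User Capacity at High Power

Claude

*Autonomous unpublished manuscript*

**Summary.** We study the Gaussian broadcast channel with independent noises and noiseless feedback when the number of users tends to infinity at fixed total power $P$. We propose a nonlinear code that decides which users a block serves only after seeing their noises, and we derive an outer bound that matches it as $P\to\infty$. For unit noise variances, the many-user sum-capacity is $\frac12\log(eP\log P)+o(1)$ nats. In this limit, the best linear-feedback codes lose exactly a factor $e$ in power. For finitely many classes of users with different noise variances, we determine the many-user region of class rates to within $o(1)$ as $P\to\infty$, in each fixed direction. In the symmetric case, the two bounds on the many-user limit are within half a bit at every power. As $P\to0$, they show that feedback multiplies the sum-capacity by a factor between 3 and 4, whereas for linear feedback the factor tends to 1.

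## 1. Introduction

Ozarow and Leung [2] showed that feedback enlarges the capacity region of the two-user additive white Gaussian noise broadcast channel (AWGN-BC). Kramer [3] treated $M$ users. Elia [4] and Ardestanizadeh, Minero and Franceschetti [5] obtained higher rates from control theory, and Belhadj Amor, Steinberg and Wigger [6] proved that no linear-feedback code has a larger sum-rate on the symmetric channel. Truong and Yamamoto [1] attained the same sum-rate by combining posterior matching [8] with Hadamard modulation. For a fixed number of users and $P\to\infty$, linear codes approach the sum-rate of fully cooperating receivers on the symmetric channel [5], and on two-user channels with nonsingular noise covariance [7].

Much less is known when the users are many. It is stated in [1, Sect. 6], by analogy with the multiple access channel (MAC), that the gain from feedback grows like $\frac12\log\log M$. This requires a total power that grows with $M$. At fixed total power the linear-feedback sum-rate has a finite limit, as Malayter et al. [9, Remark 1] observed. The published outer bounds known to us let the receivers share their outputs, and they diverge with $M$.

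In this paper, we ask what the capacity itself tends to as $M\to\infty$. We answer this at high power, including the constant term. Suppose that a fraction $\alpha_c$ of the total rate goes to a class of users with noise variance $\sigma_c^2$. If first the class sizes and then $P$ tend to infinity, the largest total rate is

$$\frac12\log\Big(e\,P\log P\sum_c\frac{\alpha_c}{\sigma_c^2}\Big)+o(1).$$

The main ingredient is a coding scheme that we call *noise selection*. Its idea is easiest to see at low power and unit noise variance, where the capacity without feedback is $C\approx P/2$. In a block of length $n$, about one user in $e^{nC}$ has a noise vector that doubles the transmitted codeword. That user can decode at rate $4C$. Naming the user costs rate $C$, which leaves $3C$.

The obstacle is that the codeword is sent before the lucky user is known, so it cannot contain that user's message. We therefore let each codeword carry a key, and we obtain the next key by adding the lucky user's message. Users served earlier hold tables of all later candidate messages. When they decode backwards, the only new information in a block is a name, which has rate $C$. The tables are delivered in a negligible number of channel uses, to rare users whose outputs are extremely large.

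Several of the ingredients have precedents.

- Serving the best of many users is the principle of multiuser diversity [12]. There, the channel quality is known before transmission.
- Overheard information is exploited through feedback in [11], and block-Markov feedback codes for BCs appear in [10].
- Our estimate of the probability of decoding above capacity is a change of measure in the manner of [13].
- Our outer bound uses Talagrand's inequality [14] with the coupling that Bai, Wu and Özgür [15] applied to the relay channel; see also [16]. We apply it one channel use at a time, which accommodates feedback.

Section 2 fixes the model. The scheme is described in Section 3 and analyzed in Section 4, and Section 5 gives the outer bound. The main theorems are stated in Section 6 and proved in Section 7. Section 8 compares them with linear codes and with the MAC.

## 2. Channel Model and Preliminaries

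### 2.1 Notation and Standard Facts

Logarithms are natural, $\mathsf C(x)\equiv\frac12\log(1+x)$, and $\Phi$ is the standard normal distribution function. The first lemma is Shannon's random coding theorem.

**Lemma 1.** Consider $e^{nR+o(n)}$ codewords in $\mathbb R^n$ with i.i.d. $\mathcal N(0,p)$ entries. One of them is observed in independent white Gaussian noise of variance $\nu$. If $R<\mathsf C(p/\nu)$, the error probability of nearest-neighbor decoding, averaged over the codebook, tends to zero. It is the same for every transmitted index.

**Lemma 2** (Talagrand [14]). Let a real random variable $Z$ have distribution function $F$ and finite relative entropy $d$ with respect to $\mathcal N(0,1)$. Then $\xi=\Phi^{-1}(F(Z))$ is standard normal, and $\mathbb E(Z-\xi)^2\le 2d$.

**Lemma 3.** Let $\Theta$ be uniform on a set of size $L$. Let $\hat\Theta$ take values in that set or equal an erasure symbol $*$. Then

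$$I(\Theta;\hat\Theta)\ge \mathbb P(\hat\Theta=\Theta)\log L-\mathbb P(\hat\Theta\ne *)\log 2 .$$

*Proof.* We have $I(\Theta;\hat\Theta)\ge\mathbb E\log[L\,Q(\Theta|\hat\Theta)]$ for every conditional distribution $Q$. Take $Q(\theta|*)=1/L$, and otherwise $Q(\theta|\hat\theta)=\frac12\mathbf 1\{\theta=\hat\theta\}+\frac1{2L}$. ∎

### 2.2 AWGN-BCs with Feedback and Many Users

There are $D$ classes with $M$ users each. At time $t$, user $m$ receives

$$Y_t^{(m)}=X_t+Z_t^{(m)} .$$

The noises are independent over users and time, and they are $\mathcal N(0,\sigma_c^2)$ in class $c$. This is the model of [1] without its common noise. The smallest and largest variances are $\sigma_{\min}^2>0$ and $\sigma_{\max}^2$. The channel is *symmetric* if $D=1$ and $\sigma_1^2=1$.

A code of length $N$ carries independent uniform messages $W_m$ of rates $R_m$. The input $X_t$ is a function of all messages and all earlier outputs, and $\sum_t\mathbb EX_t^2\le NP$. Each user decodes from its own outputs. A rate tuple is achievable if the average error probability can be made to vanish as $N\to\infty$, with $M$ fixed.

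The *rate of a class* is the sum of the rates of its users. Let $\boldsymbol\alpha$ be a probability vector with positive entries. Define $S_M(P,\boldsymbol\alpha)$ as the supremum of those $S$ for which the class rates $\alpha_cS$ are achievable. It is nondecreasing in $M$, and we set

$$S_\infty(P,\boldsymbol\alpha)\equiv\lim_{M\to\infty}S_M(P,\boldsymbol\alpha).$$

In the symmetric case we write $S_M(P)$ and $S_\infty(P)$, so $S_M(P)$ is the sum-capacity. By time sharing, a class rate can always be divided equally among the users of the class.

## 3. A Noise-Selection Coding Scheme

We describe one *frame*. An outer code across frames is added in Section 4.

**Parameters.** Fix positive integers $K,B,n,G$. The signal has $K$ layers, each of power $p\equiv P/(K+1)$. The layers after layer $k$ have total power $q_k\equiv(K-k)p$. Layer $k$ is assigned a class $c_k$, whose noise variance we denote by $\nu_k$, together with a gain $g_k>1$ and two rates $a_k,r_k>0$. The *labels* and the *key alphabets* are

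$$\mathcal J=\prod_{k=1}^K\{1,\dots,\lceil e^{na_k}\rceil\},\qquad \mathcal V_k=\mathbb Z/\lceil e^{nr_k}\rceil\mathbb Z .$$

**Users.** For each $b\le B$ and $k\le K$, reserve a *pool* $(b,k)$ of $G|\mathcal J|$ users of class $c_k$. The pools are disjoint. Split each pool into ordered *groups* $(b,k,\mathbf j)$ of $G$ users, one for each $\mathbf j\in\mathcal J$. For each user $m$ of pool $(b,k)$, the encoder holds a symbol $\Theta_m$ uniform on $\mathcal V_k$. These symbols are independent.

**Codebooks.** For each $(b,k)$, draw codewords $\mathbf U_{b,k}(j,v)\in\mathbb R^n$, where $j\le\lceil e^{na_k}\rceil$ and $v\in\mathcal V_k$. All entries are i.i.d. $\mathcal N(0,p)$. We use two decoding maps.

- The *label decoder* $\phi_b(\mathbf y;v_1,\dots,v_K)$ runs through $k=1,\dots,K$. At step $k$ it chooses $\hat\jmath_k$ so that $\mathbf U_{b,k}(\hat\jmath_k,v_k)$ is nearest to the residual $\mathbf y-\sum_{l<k}\mathbf U_{b,l}(\hat\jmath_l,v_l)$. It returns $(\hat\jmath_1,\dots,\hat\jmath_K)$.
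- The *key decoder* $\psi_{b,k}(\mathbf y;v_1,\dots,v_{k-1})$ performs the first $k-1$ of these steps. It then finds the pair $(j,v)$ for which $g_k\mathbf U_{b,k}(j,v)$ is nearest to the residual, and it returns $v$.

### 3.1 Encoding Scheme

**Initialization.** The pools are treated in the order

$$(B,1),\dots,(B,K),\ (B-1,1),\dots,(B-1,K),\ \dots,\ (1,1),\dots,(1,K). \tag{1}$$

Treating pool $(b,k)$ takes two channel uses and produces a *table* $w_{b,k}:\mathcal J\to\mathcal V_k$.

- The encoder represents the tables of all preceding pools by one of $\prod_l|\mathcal V_l|^{B|\mathcal J|}$ equally spaced points on the circle of radius $\sqrt{2P}$. It transmits this point.
- A user of the pool *wakes up* if the norm of its two-dimensional output exceeds a threshold $\tau_k$. The threshold is chosen so that this has probability $1/G$. By rotational symmetry, the probability does not depend on the transmitted point.
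- The first awake user of a group is its *leader*, whom the encoder identifies from the feedback. The entry $w_{b,k}(\mathbf j)$ is the symbol of the leader of group $(b,k,\mathbf j)$, or $0$ if there is no leader.

**Recursion for $b=1,\dots,B$.** The encoder holds a label $\mathbf j_{b-1}$ and keys $\mathbf v_b=(v_{b,1},\dots,v_{b,K})$. The initial values $\mathbf j_0,\mathbf v_1$ are fixed.

- In block $b$, which has length $n$, the encoder sends
$$\mathbf X_b=\sum_{k=1}^K\mathbf U_{b,k}(j_{b-1,k},v_{b,k}).$$
If $\|\mathbf X_b\|^2>nP$, it sends zeros instead. User $m$ receives $\mathbf Y_b^{(m)}$.
- A label $\mathbf j$ is *lucky* if, for every $k$, group $(b,k,\mathbf j)$ has a leader $m$ and
$$\psi_{b,k}(\mathbf Y_b^{(m)};v_{b,1},\dots,v_{b,k-1})=v_{b,k}. \tag{2}$$
The encoder lets $\mathbf j_b$ be the first lucky label, or a fixed label if none is lucky.
- It updates the keys by
$$v_{b+1,k}=v_{b,k}+w_{b,k}(\mathbf j_b),\qquad k=1,\dots,K. \tag{3}$$

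**Termination.** Fix an integer $\kappa>\sum_k(a_k+r_k)/\mathsf C(P/\sigma_{\max}^2)$. The encoder sends $(\mathbf j_B,\mathbf v_{B+1})$ with a point-to-point code of length $\kappa n$ and codeword energy at most $\kappa nP$. The code is chosen so that its maximal error probability vanishes in every class as $n\to\infty$.

The frame has length $2BK+(B+\kappa)n$. Its power is at most $P$ for every realization.

### 3.2 Decoding Scheme

A user that did not wake up outputs $\hat\Theta_m=*$. An awake user $m$ of group $(b,k,\mathbf j)$ does the following.

1. It decodes the tables that precede its pool in (1), by taking the point of the circle constellation nearest to its output. It also decodes $(\mathbf j_B,\mathbf v_{B+1})$.
2. For $i=B,B-1,\dots,b+1$, it computes $\mathbf v_i$ from $(\mathbf j_i,\mathbf v_{i+1})$ and the tables by (3). It then estimates $\mathbf j_{i-1}$ by $\phi_i(\mathbf Y_i^{(m)};\mathbf v_i)$.
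3. It now has an estimate of $(\mathbf j_b,\mathbf v_{b+1})$. If the estimate of $\mathbf j_b$ differs from its own label $\mathbf j$, it outputs $*$.
4. Otherwise it computes $v_{b,1},\dots,v_{b,k-1}$ by (3) and estimates $v_{b,k}$ by $\psi_{b,k}$. It outputs the resulting value of $v_{b+1,k}-v_{b,k}$.

Every table used in steps 2 and 4 precedes pool $(b,k)$ in (1).

## 4. Error Analysis and Achievable Rates

**Theorem 1.** Put $\eta\equiv p\max_kg_k^2$ and $E_k\equiv(g_k-1)^2p/(2\nu_k)$. Assume that

$$a_k<\mathsf C\Big(\frac{p}{q_k+\eta+\sigma_{\max}^2}\Big)\quad\text{for all }k, \tag{4}$$

$$a_k+r_k<\mathsf C\Big(\frac{g_k^2\,p}{q_k+\nu_k}\Big)\quad\text{for all }k, \tag{5}$$

$$\sum_k a_k>\sum_kE_k. \tag{6}$$

Then any class rates smaller than $\sum_{k:c_k=c}r_k$, $c=1,\dots,D$, are achievable for all sufficiently large $M$.

*Proof.* Conditionally on everything that precedes the treatment of a pool, its users wake up independently with probability $1/G$. Hence all waking indicators are i.i.d. They are also independent of the symbols, the codebooks and the noises after the initialization.

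In Steps 1–3, a genie gives each user the correct preceding tables. This does not affect the encoder. We keep $B$ and $K$ fixed, and $o(1)$ refers to $n\to\infty$, uniformly in $G$.

*Step 1: a lucky label exists.* Fix $b$. A group has a leader with probability $1-(1-1/G)^G>1/2$. So, with probability $1-o(1)$, at least $2^{-K-1}|\mathcal J|$ labels have leaders in all $K$ pools of block $b$.

Condition on the leaders and on $(\mathbf j_{b-1},\mathbf v_b)$. These are independent of the codebooks and noises of block $b$. Let $\mathbf U_1,\dots,\mathbf U_K$ be the codewords that make up $\mathbf X_b$. Since $Kp<P$, the energy test is passed with probability $1-o(1)$.

Fix $k$. Let $\mathbf Z\sim\mathcal N(0,\nu_k\mathbf I_n)$ be independent of the codebooks, and put $\mathbf u=(g_k-1)\mathbf U_k$. Let $\mathcal A$ be the set of $\mathbf z$ for which the output $\mathbf X_b+\mathbf z$ satisfies (2). Conditionally on the codebooks, define

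$$\pi_k=\mathbb P(\mathbf Z\in\mathcal A),\qquad \tilde\pi_k=\mathbb P(\mathbf Z+\mathbf u\in\mathcal A).$$

Consider the key decoder applied to $\mathbf X_b+\mathbf u+\mathbf Z$, and suppose that its earlier steps are correct. At a step $l<k$, the disturbance is white Gaussian and independent of codebook $l$. Its variance is

$$q_l+(g_k^2-1)p+\nu_k\le q_l+\eta+\sigma_{\max}^2.$$

At step $k$, the signal is $g_k\mathbf U_k$ and the disturbance has variance $q_k+\nu_k$. Lemma 1 with (4) and (5) gives $\mathbb E\tilde\pi_k\to1$. Thus $\tilde\pi_k\ge1/2$ with probability $1-o(1)$.

Put $x=\|\mathbf u\|/\sqrt{\nu_k}$. Given the codebooks, $\langle\mathbf u,\mathbf Z\rangle/\nu_k$ is $\mathcal N(0,x^2)$, so it exceeds $x$ with probability less than $1/4$. Whenever $\tilde\pi_k\ge1/2$, shifting the Gaussian measure gives

$$\pi_k=\mathbb E_{\mathbf Z}\Big[\mathbf 1\{\mathbf Z+\mathbf u\in\mathcal A\}\,e^{-\langle\mathbf u,\mathbf Z\rangle/\nu_k-x^2/2}\Big]\ge\tfrac14\,e^{-x-x^2/2}.$$

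Moreover, $x^2/(2n)\to E_k$ in probability. By (6), $|\mathcal J|\prod_k\pi_k\to\infty$ in probability.

Distinct leaders have independent noises. If there are enough labels with leaders and the energy test is passed, the conditional probability that no label is lucky is therefore at most

$$\exp\Big(-2^{-K-1}|\mathcal J|\prod_k\pi_k\Big).$$

Hence every block has a lucky label with probability $1-o(1)$.

*Step 2: the selected leaders decode.* The leader of group $(b,k,\mathbf j_b)$ is determined by the end of block $b$. In a later block $i$, the codebooks and noises are independent of this leader's identity and of $(\mathbf j_{i-1},\mathbf v_i)$. By (4) and Lemma 1, its label decoder, supplied with the true $\mathbf v_i$, errs with probability $o(1)$. The same holds for the terminal code.

So, with probability $1-o(1)$, this leader recovers $(\mathbf j_b,\mathbf v_{b+1})$. By (2) and (3), it then outputs its own symbol. For each pool we obtain

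$$\sum_{m\in\text{pool}}\mathbb P(\hat\Theta_m=\Theta_m)\ge1-o(1). \tag{7}$$

*Step 3: few users output a symbol.* Let $\mathcal F$ be generated by the symbols, the codebooks, the identities of the leaders and all channel inputs. Fix a pool $(b,k)$.

The estimate of $\mathbf j_b$ made by an awake user of this pool is a function of $\mathcal F$ and of that user's noise after block $b$. The function is the same for all users of the pool. The encoder never uses this noise, so the noise is independent of $\mathcal F$ and the waking indicators. Given those, all the estimates have a common distribution $\lambda$ on $\mathcal J$, which depends only on $\mathcal F$.

The encoder uses the waking indicators only through the identities of the leaders. Given $\mathcal F$, each user after the leader of a group is therefore still awake with probability $1/G$. Hence the conditional expected number of awake users in any group is at most 2, and

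$$\sum_{m\in\text{pool}}\mathbb P(\hat\Theta_m\ne*)\le\mathbb E\sum_{\mathbf j\in\mathcal J}2\lambda(\mathbf j)=2. \tag{8}$$

*Step 4: removing the genie.* Fix $n$ and let $G\to\infty$, so that $\tau_k\to\infty$. Suppose that a user's two-dimensional output has norm $y$. Its angle $\varphi$ from the transmitted point then has density proportional to

$$\exp\big(y\sqrt{2P}\cos\varphi/\nu_k\big).$$

This density concentrates at $\varphi=0$ as $y\to\infty$. The constellation does not depend on $G$. So the probability of decoding the tables wrongly, given that the user is awake, tends to zero.

The expected number of awake users is $BK|\mathcal J|$, which also does not depend on $G$. We can therefore choose $G$ so that the expected number of awake users with wrong tables is at most $1/n$. Without the genie, (7) remains true, and (8) holds with 3 in place of 2.

*Step 5: the outer code.* By Lemma 3, each pool $(b,k)$ satisfies

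$$\sum_{m\in\text{pool}}I(\Theta_m;\hat\Theta_m)\ge(1-o(1))\,nr_k-3\log2 .$$

Repeat the frame with independently drawn codebooks. Give every user an independent random outer code with i.i.d. uniform symbols. Over this ensemble, user $m$ sees the discrete memoryless channel $\Theta_m\to\hat\Theta_m$. All users can thus simultaneously achieve any rates below $I(\Theta_m;\hat\Theta_m)$ per frame.

Some realization of the ensemble has vanishing error probability, and every realization meets the power constraint. Dividing by the frame length and taking $n$ large, we approach the class rates

$$\frac B{B+\kappa}\sum_{k:c_k=c}r_k.$$

Since $\kappa$ does not depend on $B$, taking $B$ large completes the proof. ∎

Next we let the layers become thin. For $0<\epsilon<\sigma_{\min}^2$, define

$$T\equiv\int_0^P\frac{dq}{2(q+\epsilon)^2}=\frac{P}{2\epsilon(P+\epsilon)},$$

$$\rho_c\equiv\mathsf C(P/\epsilon)+(\sigma_c^2-\epsilon)T-\mathsf C(P/\sigma_{\max}^2)>0. \tag{9}$$

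**Corollary 1.** Let $(f_1,\dots,f_D)$ be a probability vector with positive entries such that

$$T\sum_cf_c\frac{(\sigma_c^2-\epsilon)^2}{\sigma_c^2}\le\mathsf C(P/\sigma_{\max}^2). \tag{10}$$

Then any class rates smaller than $f_c\rho_c$ are achievable for all sufficiently large $M$.

*Proof.* For fixed $f_c$, the left side of (10) is strictly decreasing in $\epsilon$. By continuity, we may assume that (10) is strict and that the $f_c$ are rational. Assign the classes to the layers periodically with frequencies $f_c$, and set

$$g_k=\frac{q_k+\nu_k}{q_k+\epsilon}.$$

These gains are at most $\sigma_{\max}^2/\epsilon$, so $\eta\to0$ as $K\to\infty$.

Sum over the layers of class $c$ and pass to Riemann integrals. The right sides of (4) add up in the limit to $f_c\,\mathsf C(P/\sigma_{\max}^2)$. The right sides of (5) add up to

$$f_c\int_0^P\frac{q+\sigma_c^2}{2(q+\epsilon)^2}\,dq=f_c\big[\mathsf C(P/\epsilon)+(\sigma_c^2-\epsilon)T\big].$$

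The $E_k$ add up to $f_cT(\sigma_c^2-\epsilon)^2/\sigma_c^2$.

For large $K$, choose $a_k$ just below the bound in (4) and $a_k+r_k$ just below the larger bound in (5). Then (6) follows from the strict form of (10), and $\sum_{k:c_k=c}r_k$ is arbitrarily close to $f_c\rho_c$. ∎

**Remark 1.** The required number of users is enormous. The tables have exponential length in $n$, and the waking threshold must resolve a constellation that is exponential in that length. The scheme identifies a limit and is not a practical code.

**Remark 2.** Independence of the noises is essential in Step 4. A common noise component would rotate the received point for all awake users alike.

## 5. An Outer Bound Independent of the Number of Users

We compare every user with one fictitious receiver whose noise is weaker but is not fed back. The following lemma bounds the cost of exchanging a single output.

**Lemma 4.** Let $W$ be finite-valued, $X$ real and $O$ a random vector. Let $Z\sim\mathcal N(0,\sigma^2)$ depend arbitrarily on $V\equiv(W,O,X)$. Let $\tilde Z\sim\mathcal N(0,\epsilon)$ be independent of $V$, where $0<\epsilon<\sigma^2$. Then

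$$\Big(1-\frac{\epsilon}{\sigma^2}\Big)\big[H(W|O,X+\tilde Z)-H(W|O,X+Z)\big]\le I(Z;V).$$

*Proof.* By scaling, take $\sigma^2=1$. We may assume that $d\equiv I(Z;V)$ is finite. Apply the posterior matching map to the noise:

$$\xi=\Phi^{-1}\big(F_{Z|V}(Z|V)\big).$$

By Lemma 2, applied conditionally on $V$, the variable $\xi$ is standard normal and independent of $V$. It also satisfies $\mathbb E(Z-\xi)^2\le2d$, which means $\mathbb E[Z\xi]\ge1-d$.

The claim involves $\tilde Z$ only through the law of $(V,\tilde Z)$. We may therefore take

$$\tilde Z=\epsilon\,\xi+\sqrt{\epsilon(1-\epsilon)}\,\xi',$$

where $\xi'$ is standard normal and independent of $(V,Z)$. For $A=Z-\tilde Z$ we get

$$\mathbb EA^2=1+\epsilon-2\epsilon\,\mathbb E[Z\xi]\le1-\epsilon+2\epsilon d .$$

We also have $h(Z|V)=\frac12\log(2\pi e)-d$ and $I(Z;\tilde Z|V)\le I(\xi;\tilde Z|V)=-\frac12\log(1-\epsilon)$. Hence

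$$h(A|V,\tilde Z)=h(Z|V,\tilde Z)\ge\tfrac12\log\big(2\pi e(1-\epsilon)\big)-d .$$

Since $X+Z=(X+\tilde Z)+A$, it follows that

$$\begin{aligned}H(W|O,X+\tilde Z)-H(W|O,X+Z)&\le I(W;A\,|\,O,X+\tilde Z)\\&\le h(A)-h(A|V,\tilde Z)\\&\le d+\frac12\log\Big(1+\frac{2\epsilon d}{1-\epsilon}\Big)\le\frac d{1-\epsilon}.\qquad∎\end{aligned}$$

**Theorem 2.** Let $c(m)$ be the class of user $m$. For every $M$ and every $0<\epsilon<\sigma_{\min}^2$, each achievable rate tuple satisfies

$$\sum_m\Big(1-\frac{\epsilon}{\sigma_{c(m)}^2}\Big)R_m\le\mathsf C(P/\epsilon).$$

*Proof.* Write $\theta_m=1-\epsilon/\sigma_{c(m)}^2$. Let $\mathbf W$ collect the messages, and let $\mathbf Z_t$ collect the noises at time $t$. Put $\tilde Y_t=X_t+\tilde Z_t$, where the $\tilde Z_t$ are i.i.d. $\mathcal N(0,\epsilon)$ and independent of all messages and noises. Define

$$H_{m,t}=H\big(W_m\,\big|\,Y_1^{(m)},\dots,Y_t^{(m)},\tilde Y_{t+1},\dots,\tilde Y_N\big),\qquad 0\le t\le N.$$

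Apply Lemma 4 with $W=W_m$, $X=X_t$, $Z=Z_t^{(m)}$ and

$$O=(Y_1^{(m)},\dots,Y_{t-1}^{(m)},\tilde Y_{t+1},\dots,\tilde Y_N).$$

This is legitimate because $\tilde Z_t$ is not fed back, and so is independent of $(W_m,O,X_t)$. That triple is a function of $(\mathbf W,\mathbf Z^{t-1},\tilde Y^N)$. Therefore

$$\theta_m(H_{m,t-1}-H_{m,t})\le I(Z_t^{(m)};\mathbf W,\mathbf Z^{t-1},\tilde Y^N).$$

The components of $\mathbf Z_t$ are independent of each other and of $(\mathbf W,\mathbf Z^{t-1})$. The sum of the right sides over $m$ is thus at most $I(\mathbf Z_t;\tilde Y^N|\mathbf W,\mathbf Z^{t-1})$. Summing over $t$ gives

$$\sum_m\theta_m(H_{m,0}-H_{m,N})\le I(\mathbf Z^N;\tilde Y^N|\mathbf W).$$

The messages are independent and $\theta_m\le1$, so

$$\sum_m\theta_m\big(H(W_m)-H_{m,0}\big)\le I(\mathbf W;\tilde Y^N).$$

Adding the last two inequalities, we obtain

$$\sum_m\theta_m\big(H(W_m)-H_{m,N}\big)\le I(\mathbf W,\mathbf Z^N;\tilde Y^N)\le N\,\mathsf C(P/\epsilon).$$

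Fano's inequality gives $H_{m,N}=o(N)$, and the theorem follows. ∎

## 6. The Many-User Limit

The scheme and the outer bound meet at high power.

**Theorem 3.** Fix the noise variances $\sigma_1^2,\dots,\sigma_D^2$ and a probability vector $\boldsymbol\alpha$ with positive entries. Put $\Gamma\equiv\sum_c\alpha_c/\sigma_c^2$. Then, as $P\to\infty$,

$$S_\infty(P,\boldsymbol\alpha)=\frac12\log\big(e\,\Gamma P\log P\big)+o(1).$$

For the symmetric channel, the two bounds have nearly the same form at every power. Define

$$\underline S(P)\equiv\min_{0<\epsilon<1}\Big[\mathsf C(P/\epsilon)+\frac{\epsilon}{1-\epsilon}\,\mathsf C(P)\Big],$$

$$\overline S(P)\equiv\min_{0<\epsilon<1}\Big[\mathsf C(P/\epsilon)+\frac{\epsilon}{1-\epsilon}\,\mathsf C(P/\epsilon)\Big].$$

**Theorem 4.** For the symmetric channel and every $P>0$,

$$\underline S(P)\le S_\infty(P)\le\overline S(P)\le\underline S(P)+\tfrac12\log2 .$$

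Moreover, $S_\infty(P)\le4\,\mathsf C(P)$ for all $P$, and

$$\liminf_{P\to0}\frac{S_\infty(P)}{\mathsf C(P)}\ge3 .$$

**Remark 3.** The order of the limits in Theorem 3 matters. For fixed $M$, full cooperation of the receivers gives $S_M(P)\le\mathsf C(MP)$, so no $\log\log P$ term can appear.

## 7. Proofs of Theorems 3 and 4

*Proof of Theorem 3.* Theorem 2 gives $(1-\epsilon\Gamma)S_\infty(P,\boldsymbol\alpha)\le\mathsf C(P/\epsilon)$. For large $P$, take $\epsilon=1/(\Gamma\log P)$. Then

$$S_\infty(P,\boldsymbol\alpha)\le\frac{\log(1+\Gamma P\log P)}{2(1-1/\log P)}=\frac12\log(\Gamma P\log P)+\frac12+o(1).$$

For the lower bound, let $0<\epsilon\le\sigma_{\min}^2/2$. With $\rho_c$ from (9), put

$$S=\Big(\sum_c\alpha_c/\rho_c\Big)^{-1},\qquad f_c=\alpha_cS/\rho_c .$$

Then $(f_c)$ is a probability vector and $f_c\rho_c=\alpha_cS$. Let $\Lambda(\epsilon)$ be the left side of (10) for this choice. It is continuous in $\epsilon$ and satisfies

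$$\tfrac14\sigma_{\min}^2T\le\Lambda(\epsilon)\le\sigma_{\max}^2T. \tag{11}$$

Thus $\Lambda(\epsilon)\to\infty$ as $\epsilon\to0$. Since $T\le1/(2\epsilon)$, we also have $\Lambda(\sigma_{\min}^2/2)\le\sigma_{\max}^2/\sigma_{\min}^2$. For large $P$ we can therefore choose $\epsilon=\epsilon(P)$ with

$$\Lambda(\epsilon)=\mathsf C(P/\sigma_{\max}^2). \tag{12}$$

Corollary 1 now gives $S_\infty(P,\boldsymbol\alpha)\ge S$.

It remains to evaluate $S$. By (11) and (12), $T$ is of order $\log P$. Also $2\epsilon T=P/(P+\epsilon)\to1$, so $\epsilon$ is of order $1/\log P$. Consequently

$$0\le\mathsf C(P/\epsilon)-\mathsf C(P/\sigma_{\max}^2)\le\tfrac12\log(\sigma_{\max}^2/\epsilon)=o(T).$$

It follows that $\rho_c\sim\sigma_c^2T$. Hence $f_c\to\alpha_c/(\Gamma\sigma_c^2)$ and $\Lambda(\epsilon)\sim T/\Gamma$. By (12),

$$1/\epsilon\sim2T\sim\Gamma\log P .$$

Finally, substitute (12) for the last term of (9):

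$$\begin{aligned}S=\sum_cf_c\rho_c&=\mathsf C(P/\epsilon)+T\sum_cf_c\Big[\sigma_c^2-\epsilon-\frac{(\sigma_c^2-\epsilon)^2}{\sigma_c^2}\Big]\\&=\mathsf C(P/\epsilon)+\epsilon T\sum_cf_c\Big(1-\frac\epsilon{\sigma_c^2}\Big)\\&=\frac12\log(\Gamma P\log P)+\frac12+o(1).\qquad∎\end{aligned}$$

*Proof of Theorem 4.* Theorem 2 gives $S_\infty(P)\le\overline S(P)$. Taking $\epsilon=1/2$ shows that $\overline S(P)\le2\,\mathsf C(2P)\le4\,\mathsf C(P)$.

The function minimized in $\underline S(P)$ has derivative $-T+\mathsf C(P)/(1-\epsilon)^2$. This derivative increases from $-\infty$ to $\infty$, so the minimizer $\epsilon_*$ is the unique solution of

$$(1-\epsilon)^2T=\mathsf C(P). \tag{13}$$

Equation (13) is (10) with equality. At $\epsilon_*$, formula (9) becomes

$$\rho_1=\mathsf C(P/\epsilon_*)+\frac{\mathsf C(P)}{1-\epsilon_*}-\mathsf C(P)=\underline S(P).$$

Corollary 1 thus gives $S_\infty(P)\ge\underline S(P)$.

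The left side of (13) is decreasing in $\epsilon$. At $\epsilon=1/2$ it equals $P/(4P+2)<\mathsf C(P)$, so $\epsilon_*<1/2$. Using $\epsilon_*$ in the definition of $\overline S$, we find

$$\overline S(P)-\underline S(P)\le\frac{\epsilon_*}{1-\epsilon_*}\big[\mathsf C(P/\epsilon_*)-\mathsf C(P)\big]\le\frac{\epsilon_*\log(1/\epsilon_*)}{2(1-\epsilon_*)}\le\frac12\log2 .$$

The last step holds because $\epsilon\log(1/\epsilon)/(1-\epsilon)$ is increasing on $(0,1)$.

As $P\to0$, equation (13) gives $(1-\epsilon_*)^2/[\epsilon_*(P+\epsilon_*)]\to1$. Hence $\epsilon_*\to1/2$, and $\underline S(P)/\mathsf C(P)\to2+1=3$. ∎

## 8. Relation to Linear Codes and to AWGN-MACs

Consider the symmetric channel. By [5], [6], its linear-feedback sum-capacity is $S_M^{\rm lin}(P)=\mathsf C(P\lambda)$, where $\lambda\in[1,M]$ solves

$$(1+P\lambda)^{M-1}=\big[1+(P/M)\lambda(M-\lambda)\big]^M .$$

This is also the rate in [1, Theorem 2]. In terms of $S=\mathsf C(P\lambda)$, the equation reads

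$$4\sinh^2S=PM\big(1-e^{-2S/M}\big).$$

So $S_M^{\rm lin}(P)$ increases with $M$ to the positive root $S_\infty^{\rm lin}(P)$ of $2\sinh^2S=PS$, in agreement with [9]. This root is $\frac12\log(P\log P)+o(1)$ as $P\to\infty$, and it is asymptotic to $\mathsf C(P)$ as $P\to0$.

Theorem 3 therefore gives, as $P\to\infty$,

$$S_\infty(P)=S_\infty^{\rm lin}(P)+\tfrac12+o(1)=S_\infty^{\rm lin}(eP)+o(1).$$

In this limit, linearity costs exactly half a nat, or $10\log_{10}e\approx4.34$ dB. The table shows rounded values in nats at finite power.

| $P$ | No feedback, $\mathsf C(P)$ | Linear, $S_\infty^{\rm lin}(P)$ | Noise selection, $\underline S(P)$ | Outer bound, $\overline S(P)$ |
|---|---|---|---|---|
| 0.1 | 0.048 | 0.050 | 0.139 | 0.182 |
| 1 | 0.347 | 0.465 | 0.857 | 1.038 |
| 10 | 1.199 | 1.825 | 2.255 | 2.457 |
| 100 | 2.308 | 3.238 | 3.659 | 3.820 |

For the AWGN-MAC with $M$ senders of power $P/M$ each, Sula, Gastpar and Kramer [17] proved that Kramer's linear code attains the feedback sum-capacity. That capacity is thus $S_M^{\rm lin}(P)$. The equality of BC and MAC sum-rates noted in [1], [5], [6] therefore fails for unrestricted codes. In the many-user limit, the BC is ahead by a factor $e$ in power as $P\to\infty$, and by a factor of at least 3 in rate as $P\to0$.

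Thomas [18] showed that feedback at most doubles the sum-capacity of a Gaussian MAC. By Theorem 4, the corresponding statement for BCs is false, even with independent noises of equal variance. The best constant for those channels lies in $[3,4]$.

## 9. Conclusion

With many users, the transmitter can profit from favorable noise that it learns about only afterwards. The resulting code attains the many-user limit of the AWGN-BC with independent noises and noiseless feedback, up to a term that vanishes at high power.

We have not determined $S_\infty(P)$ at finite $P$. The two bounds differ only in the rate at which information about past noise is passed on. This rate is $\mathsf C(P)$ in the scheme, where ordinary users must decode the labels, and $\mathsf C(P/\epsilon)$ in the outer bound. It also remains open how many users are really needed to approach the limit.

## References

[1] L. V. Truong and H. Yamamoto, "Posterior matching for Gaussian broadcast channels with feedback," arXiv:1404.2520.

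[2] L. H. Ozarow and S. K. Leung-Yan-Cheong, "An achievable region and outer bound for the Gaussian broadcast channel with feedback," *IEEE Trans. Inf. Theory*, vol. 30, 1984.

[3] G. Kramer, "Feedback strategies for white Gaussian interference networks," *IEEE Trans. Inf. Theory*, vol. 48, 2002.

[4] N. Elia, "When Bode meets Shannon: Control-oriented feedback communication schemes," *IEEE Trans. Autom. Control*, vol. 49, 2004.

[5] E. Ardestanizadeh, P. Minero, and M. Franceschetti, "LQG control approach to Gaussian broadcast channels with feedback," arXiv:1102.3214.

[6] S. Belhadj Amor, Y. Steinberg, and M. Wigger, "MIMO MAC-BC duality with linear-feedback coding schemes," arXiv:1404.2584.

[7] M. Gastpar, A. Lapidoth, Y. Steinberg, and M. Wigger, "Coding schemes and asymptotic capacity of the Gaussian broadcast and interference channels with feedback," arXiv:1003.6082.

[8] O. Shayevitz and M. Feder, "Optimal feedback communication via posterior matching," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

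[9] J. Malayter, Y. Zhou, N. Devroye, C.-C. Wang, C. Brinton, and D. J. Love, "Deep broadcast feedback codes," arXiv:2512.00608.

[10] O. Shayevitz and M. Wigger, "On the capacity of the discrete memoryless broadcast channel with feedback," arXiv:1012.6012.

[11] M. A. Maddah-Ali and D. Tse, "Completely stale transmitter channel state information is still very useful," arXiv:1010.1499.

[12] P. Viswanath, D. N. C. Tse, and R. Laroia, "Opportunistic beamforming using dumb antennas," *IEEE Trans. Inf. Theory*, vol. 48, 2002.

[13] G. Dueck and J. Körner, "Reliability function of a discrete memoryless channel at rates above capacity," *IEEE Trans. Inf. Theory*, vol. 25, 1979.

[14] M. Talagrand, "Transportation cost for Gaussian and other product measures," *Geom. Funct. Anal.*, vol. 6, 1996.

[15] Y. Bai, X. Wu, and A. Özgür, "Information constrained optimal transport: From Talagrand, to Marton, to Cover," arXiv:2008.10249.

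[16] J. Liu and A. Özgür, "Capacity upper bounds for the relay channel via reverse hypercontractivity," *IEEE Trans. Inf. Theory*, vol. 66, 2020.

[17] E. Sula, M. Gastpar, and G. Kramer, "Sum-rate capacity for symmetric Gaussian multiple access channels with feedback," *IEEE Trans. Inf. Theory*, vol. 66, 2020.

[18] J. A. Thomas, "Feedback can at most double Gaussian multiple access channel capacity," *IEEE Trans. Inf. Theory*, vol. 33, 1987.
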